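\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\cC}{\mathcal C}\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}\newcommand{\cA}{\mathcal A}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}\DeclareMathOperator{\diag}{diag}

\title{The simultaneous likelihood ratio test for two high-dimensional
populations with dependent coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Niu, Li, Luo and Bai found the limiting null distribution of a modified
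likelihood ratio test (LRT) for equality of two mean vectors and two covariance
matrices, for observations that are affine images of i.i.d.\ coordinates. We
replace this model by three moment conditions, which hold in their setting and
for all log-concave populations. We obtain the limit under the null hypothesis
and under alternatives with arbitrary means and covariance matrices of bounded
ratio. The dimension may exceed both sample sizes. For equal covariance matrices
and equal or nearby means, we also find the joint limit of the LRT and its
Hotelling component. Dependence produces kurtosis and skewness corrections, which
we estimate consistently. The resulting test detects squared Mahalanobis
distances of any order above $n^{-1/2}$, whereas the LRT alone has trivial power
when this distance tends to zero.
\end{abstract}

\section{Introduction}

In genomics, imaging and finance, two groups are often compared on about as many
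variables as there are observations. Classical multivariate tests then need new
calibrations. These have been developed for mean vectors \cite{BS,PZ} and for
covariance matrices \cite{BJYZ,ZHB,Dor}. One seldom knows beforehand which of
the two differs, so it is natural to test both at once.

For $t=1,2$, let $x_1^{(t)},\dots,x_{N_t}^{(t)}\in\mathbb R^p$ be i.i.d.\ copies
of a vector $x^{(t)}$ with mean $\bm\mu_t$ and positive definite covariance
matrix $\Sigma_t$. The two samples are independent. We test
\begin{equation}\label{H0}
\mathrm H_0:\ \bm\mu_1=\bm\mu_2\text{ and }\Sigma_1=\Sigma_2
\qquad\text{against}\qquad
\mathrm H_1:\ \bm\mu_1\ne\bm\mu_2\text{ or }\Sigma_1\ne\Sigma_2 .
\end{equation}

For normal populations with $p$ below both sample sizes, the LRT for \eqref{H0}
was studied in \cite{JY} under $\mathrm H_0$ and in \cite{CJ} under
$\mathrm H_1$. Tests that combine separate mean and covariance statistics are
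treated in \cite{YLXL}. The closest work to ours is that of Niu, Li, Luo and Bai
\cite{NLLB}. Building on the covariance test of Zhang, Hu and Bai \cite{ZHB},
they proved a null central limit theorem (CLT) for a modified LRT which allows
$p$ to exceed both sample sizes. They assume that
$\Sigma_t^{-1/2}(x^{(t)}-\bm\mu_t)$ has i.i.d.\ coordinates with a finite fourth
moment, and they leave the alternative open. For independent coordinates, the CLT
for general Fisher matrices \cite{ZBY} gives access to the covariance part under
alternatives when the sample covariance matrices are invertible.

For dependent coordinates, the CLTs known to us concern a single population. They
cover certain unconditional laws \cite{GLPP}, tensor products \cite{Lyt} and
elliptical laws \cite{HLLZ}. Yin and Zhou \cite{YZ} recently gave a general
one-sample theorem. It assumes stability of a fourth-cumulant kernel, moment
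bounds of all orders for quadratic forms, and confinement of the spectrum. These
results do not give the joint law of the three determinants, two of them possibly
singular, that make up the modified LRT.

We strengthen the theorem of \cite{NLLB} in three ways. First, we remove the
independence of the coordinates; the two populations may have unrelated
dependence structures. Second, we treat fixed alternatives in the same
generality. Third, we refine the law of large numbers for the mean component to a
joint CLT, which yields a test with a better detection rate.

The proof writes each log-determinant as a martingale plus a drift, in the
tradition of Girko \cite{Gir}. We replace a deterministic equivalent by the data,
one observation at a time. This is inspired by the moving barriers of \cite{SV}
and the random characteristics of \cite{vSW}. The smallest eigenvalue is bounded
by the small-ball method of \cite{KM}.

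Section~\ref{sec2} states the results. Section~\ref{sec3} gives examples and
numerical values, and Section~\ref{sec4} discusses limitations. The proofs are in
Appendix~\ref{app}.

\section{Main Results}\label{sec2}

We write $|A|$ for a determinant and $\|A\|$ for the operator norm. Let
\[
n_t=N_t-1,\quad n=n_1+n_2,\quad N=n+2,\quad c_t=n_t/n,\quad y_t=p/n_t,\quad r=p/n .
\]
Let $\bar x^{(t)}$ and $S_t$ be the sample means and unbiased sample covariance
matrices, and let $\lambda_i$ be the eigenvalues of
$n_1S_1(n_1S_1+n_2S_2)^{-1}$. The modified LRT statistic of \cite{NLLB} is
\begin{align*}
L&=\sum_{\lambda_i\in(0,1)}[c_1\log\lambda_i+c_2\log(1-\lambda_i)]-\log(1+T_n),\\
T_n&=\frac{n_1n_2}{n}(\bar x^{(1)}-\bar x^{(2)})'(n_1S_1+n_2S_2)^{-1}
(\bar x^{(1)}-\bar x^{(2)}).
\end{align*}
The inverse exists with probability tending to one under the assumptions below.
Put $z^{(t)}=\Sigma_t^{-1/2}(x^{(t)}-\bm\mu_t)$. Its law may depend on $p$, and
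uniform integrability (UI) always includes uniformity in $p$ and $t$.
\begin{itemize}
\item \textbf{Assumption A.}
\begin{itemize}
\item[(A1)] The variables $(v'z^{(t)})^4$, $\|v\|=1$, are UI.
\item[(A2)] $\sup_{\|M\|\le1}\Var(z^{(t)\prime}Mz^{(t)})=o(p^2)$.
\item[(A3)] The variables $p^{-1}(z^{(t)\prime}Mz^{(t)}-\tr M)^2$ are UI, where
$M=\Sigma_t^{1/2}(\theta\Sigma_1+(1-\theta)\Sigma_2)^{-1}\Sigma_t^{1/2}$ and
$\theta\in[0,1]$.
\end{itemize}
\item \textbf{Assumption B.} As $p\to\infty$, each $y_t$ has a limit in
$(0,1)\cup(1,\infty)$, and $\lim r<1$.
\item \textbf{Assumption C.} The eigenvalues of $\Sigma_1\Sigma_2^{-1}$ stay in a
compact subset of $(0,\infty)$.
\end{itemize}

\begin{rmk}
Condition (A2) is the condition of Bai and Zhou \cite{BZ} for the
Mar\v cenko--Pastur law. If $\Sigma_1=\Sigma_2$, then Assumption C is automatic
and (A3) involves only $\|z^{(t)}\|^2$. So under $\mathrm H_0$ just one quadratic
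form must have variance $O(p)$. Assumption B is the regime of \cite{NLLB}.
\end{rmk}

Three determinants, indexed by $a=0,1,2$, enter $L$ with coefficients
$(\gamma_0,\gamma_1,\gamma_2)=(-1,c_1,c_2)$. Attach to them the weights
$d_a=(d_{a1},d_{a2})$ given by
\[
d_0=(1,1),\qquad
d_1=\begin{cases}(1,0),&y_1<1,\\(\infty,1),&y_1>1,\end{cases}\qquad
d_2=\begin{cases}(0,1),&y_2<1,\\(1,\infty),&y_2>1.\end{cases}
\]
With $1/0=\infty$ and $1/\infty=0$, let $w_a=(w_{a1},w_{a2})\neq0$ be the unique
nonnegative solution of
\begin{equation}\label{fp}
w_{at}=\frac1{1/d_{at}+g_{at}},\qquad g_{at}=\frac1n\tr\Sigma_tD_a,\qquad
D_a=(c_1w_{a1}\Sigma_1+c_2w_{a2}\Sigma_2)^{-1}.
\end{equation}
Systems of this type are familiar from deterministic equivalents; see \cite{BGC}.
Let $\cK_t$ be the fourth cumulant tensor of $x^{(t)}$, and write
$\cK_t(X,Y)=\sum(\cK_t)_{ijkl}X_{ij}Y_{kl}$. For $s,t\in\{1,2\}$ set
\begin{gather*}
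W_t^{ab}=c_tw_{at}w_{bt},\qquad W^{ab}=\diag(W_1^{ab},W_2^{ab}),\qquad
R^{ab}_{st}=n^{-1}\tr\Sigma_sD_a\Sigma_tD_b,\\
V_t^{ab}=n^{-1}\cK_t(D_a,D_b),\qquad
Q_{st}^{ab}=n^{-2}\langle\cK_s,(D_a\otimes D_a\otimes D_b\otimes D_b)\cK_t\rangle,\\
\Lambda_{ab}=-\log|I_2-W^{ab}R^{ab}|,\qquad
\Gamma_{ab}=\sum_tW_t^{ab}V_t^{ab}+\frac12\sum_{s,t}W_s^{ab}W_t^{ab}Q_{st}^{ab}.
\end{gather*}

\begin{thm}\label{main}
Under Assumptions A--C, for arbitrary $\bm\mu_1$ and $\bm\mu_2$,
\[
Z_1:=\frac{L-\sum_a\gamma_a\ell_a+\log\chi_n-\mu_n}{\nu_n}\xrightarrow{D}N(0,1),
\]
where, reading $1+d_{at}g_{at}$ as $g_{at}$ when $d_{at}=\infty$,
\begin{gather*}
\ell_a=-\log|D_a|+\sum_tn_t\log(1+d_{at}g_{at}),\\
\chi_n=\frac{c_2}{w_{01}}+\frac{c_1}{w_{02}}
+c_1c_2(\bm\mu_1-\bm\mu_2)'D_0(\bm\mu_1-\bm\mu_2),\\
\mu_n=-\frac12\sum_a\gamma_a(\Lambda_{aa}+\Gamma_{aa}),\qquad
\nu_n^2=\sum_{a,b}\gamma_a\gamma_b(2\Lambda_{ab}+\Gamma_{ab}).
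\end{gather*}
Moreover $\mu_n=O(1)$, $\nu_n\asymp1$ and $(1+T_n)/\chi_n\xrightarrow{p}1$.
\end{thm}

For equal covariance matrices everything is explicit. Let $\tilde z^{(t)}$ be an
independent copy of $z^{(t)}$, and define
\[
\beta_t=\frac{\Var\|z^{(t)}\|^2}{p}-2,\qquad
\varsigma_{st}=\frac{\E(z^{(s)\prime}\tilde z^{(t)})^3}{p^{3/2}},\qquad
\kappa_{st}=\frac{\E(z^{(s)\prime}\tilde z^{(t)})^4}{p^2}-3 .
\]
For $s=t$ these are rescaled forms of Mardia's kurtosis and skewness \cite{Mar}
and of Koziol's kurtosis \cite{Koz}. Put $u_{01}=u_{02}=r$,
$u_{tt}=\min(y_t,1)$, and $u_{ts}=(r-c_t)_+/c_s$ for $\{s,t\}=\{1,2\}$. Put
$\omega_t^{ab}=u_{at}u_{bt}/y_t$.

\begin{cor}\label{null}
Assume A and B, let $\Sigma_1=\Sigma_2$, and put
$\Delta^2=(\bm\mu_1-\bm\mu_2)'\Sigma_1^{-1}(\bm\mu_1-\bm\mu_2)$. Then
\[
Z_1=\frac{L-p\,l_n-\mu_n-\log(1-r)+\log(1+c_1c_2\Delta^2)}{\nu_n}
\xrightarrow{D}N(0,1).
\]
Here $\mu_n$ and $\nu_n$ may be computed from
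\begin{equation}\label{expl}
\Lambda_{ab}=-\log(1-\omega_1^{ab}-\omega_2^{ab}),\qquad
\Gamma_{ab}=\sum_t\beta_t\omega_t^{ab}
+\frac12\sum_{s,t}\kappa_{st}\omega_s^{ab}\omega_t^{ab}.
\end{equation}
With $f(x)=x\log x$, the leading term is $l_n=[f(1-r)+c_1f_1+c_2f_2]/r$, where
\[
f_t=\begin{cases}f(c_t)-f(c_t-r),&y_t<1,\\
f(r)+f(1-c_t)-f(r-c_t)-f(1-r),&y_t>1.\end{cases}
\]
\end{cor}

\begin{rmk}
In the model of \cite{NLLB}, Assumption A holds (Section~\ref{sec3}), $\beta_t$
is the excess kurtosis of a coordinate, and $\kappa_{st}=O(1/p)$. Taking
$\Delta=0$ therefore recovers \cite[Theorem 2.1]{NLLB}. Their constants become
ours on substituting $y_t=r/c_t$ and, for their auxiliary quantity $h$,
$h^2=r(1-r)/(c_1c_2)$. The $\kappa$-term is quadratic in the fourth cumulants and
has no counterpart there.
\end{rmk}

By Corollary~\ref{null}, the power of the LRT tends to its level when
$\Sigma_1=\Sigma_2$ and $\Delta\to0$. Such differences become visible when $T_n$
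is examined on its own scale. Let
\[
\widetilde T_n=\sqrt n\,\log[(1-r)(1+T_n)],\qquad \sigma_n^2=\frac{2r}{1-r},\qquad
\psi_a=\frac{c_1c_2}{\sqrt r}\sum_{s,t}(-1)^{s+t}u_{as}u_{at}\varsigma_{st}.
\]

\begin{thm}\label{joint}
Assume A and B, $\Sigma_1=\Sigma_2$ and $\Delta\to0$. Put
\[
Z_2=\frac{\widetilde T_n-\sqrt n\log(1+c_1c_2\Delta^2)-\psi_0}{\sigma_n},\qquad
\varrho_n=\frac{\psi_0-c_1\psi_1-c_2\psi_2}{\nu_n\sigma_n}.
\]
Along every subsequence on which the bounded sequence $\varrho_n$ has a limit
$\varrho$, the pair $(Z_1,Z_2)$ converges to the bivariate normal law with
standard margins and correlation $\varrho$.
\end{thm}

To estimate the parameters, let $H$ be the orthogonal projection onto the column
space of the $N\times(p+2)$ matrix with rows $(x_i^{(t)\prime},e_t')$, where
$e_1,e_2$ is the standard basis of $\mathbb R^2$. Put
$k_{ij}=\sqrt{n/(r(1-r))}\,(H_{ij}-r1_{\{i=j\}})$. Let $m_t$ be the empirical
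variance of the $k_{ii}$ in sample $t$. Let $m_{st}^{(l)}$ be the average of
$k_{ij}^l$ over $i\ne j$ with $i$ in sample $s$ and $j$ in sample $t$. Define
\[
\hat\varsigma_{st}=\frac{m_{st}^{(3)}}{(1-r)^{3/2}},\qquad
\hat\kappa_{st}=\frac{m^{(4)}_{st}-3}{(1-r)^2},\qquad
\hat\beta_t=\frac{m_t-2}{1-r}-r\sum_sc_s\hat\kappa_{st}.
\]

\begin{thm}\label{est}
Under Assumptions A--C these estimators are $O_p(1)$. If $\Sigma_1=\Sigma_2$,
then $\hat\beta_t-\beta_t$, $\hat\varsigma_{st}-\varsigma_{st}$ and
$\hat\kappa_{st}-\kappa_{st}$ tend to zero in probability, whatever the means.
\end{thm}

Let hats denote plug-in values, with $\hat\nu_n=|\hat\nu_n^2|^{1/2}$ and with
$\hat\varrho_n$ truncated to $[-1,1]$. Let $z_\alpha(\varrho)$ be the upper
$\alpha$ quantile of the larger absolute coordinate of the limit in
Theorem~\ref{joint}; it is continuous in $\varrho$. We reject $\mathrm H_0$ when
\begin{equation}\label{test}
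\max\Big\{\frac{|L-p\,l_n-\hat\mu_n-\log(1-r)|}{\hat\nu_n},\
\frac{|\widetilde T_n-\hat\psi_0|}{\sigma_n}\Big\}>z_\alpha(\hat\varrho_n).
\end{equation}
Applying the three theorems along subsequences shows that, under Assumptions
A--C, the size of this test tends to $\alpha$. Its power tends to one if
$\Sigma_1=\Sigma_2$ and $\sqrt n\Delta^2\to\infty$. Its power also tends to one if
$|\sum_a\gamma_a\ell_a-\log\chi_n-p\,l_n-\log(1-r)|\to\infty$.

\section{Examples and numerical study}\label{sec3}

We check Assumption A for three models of $z=z^{(t)}$, assuming C. The two
samples need not follow the same model.

\emph{Model I: independent coordinates with UI fourth powers.} Split each
coordinate into a centered bounded part and a centered part with small $L^4$
norm. This splits $v'z$ into a part bounded in $L^8$ and a part small in $L^4$,
which gives (A1). For symmetric $M$ of bounded norm,
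\[
z'Mz-\tr M=\sum_j\Big[M_{jj}(z_j^2-1)+2z_j\sum_{i<j}M_{ij}z_i\Big]
\]
is a sum of martingale differences with UI squares. Fact (M1) of the appendix
gives (A2) and (A3).

\emph{Model II: arbitrary log-concave laws.} Klartag and Lehec
\cite[Theorem 1.1]{KL} proved that $\Var\|z\|^2\le Cp$ for every isotropic
log-concave $z\in\mathbb R^p$, with $C$ universal. Projections preserve
log-concavity, and a matrix $0\le M\le I$ is a convex combination of orthogonal
projections. Hence $\Var(z'Mz)\le Cp\|M\|^2$ for every $M$. For polynomials of
degree at most two, the $L^8$ and $L^2$ norms under a log-concave law are
comparable with universal constants \cite{CW}. So (A1)--(A3) hold.

\emph{Model III: pairwise interactions} (compare \cite{BVZ}). Let
$z=(\varepsilon_i\varepsilon_j)_{i<j\le k}$ for independent uniform signs, so that
$p=k(k-1)/2$, and let $\Sigma_1=\Sigma_2$. Hypercontractivity gives (A1), and
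$\|z\|^2=p$ gives (A3). Let $P_i$ project onto the coordinates containing $i$.
For symmetric $M$ with $\|M\|\le1$, flipping $\varepsilon_i$ changes $z'Mz$ by at
most $4\sqrt k\|P_iMz\|+4k$. The Efron--Stein inequality then gives
$\Var(z'Mz)=O(p^{3/2})$, hence (A2). Finally, $z'\tilde z/\sqrt p$ converges with
all moments to a standardized chi-square variable with one degree of freedom.
Thus $\beta_t=-2$, $\varsigma_{st}\to2\sqrt2$ and $\kappa_{st}\to12$.

Model III lies outside the assumptions of \cite{NLLB}. Table~\ref{tab} shows what
happens if their calibration is nevertheless used, with the correct value
$\beta_t=-2$. The entries are evaluations of our limit formulas, not Monte Carlo
estimates. The test \eqref{test} has limiting size $0.05$ in every row.

\begin{table}[ht]\centering
\caption{Model III in both samples, $y_1=y_2=y$, two-sided nominal level $0.05$.}
\label{tab}
\begin{tabular}{cccccc}\toprule
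$y$&$\kappa$-term of $\mu_n$&$\nu_n^2$ without $\kappa$&$\nu_n^2$&
size ignoring $\kappa$&$\varrho$\\\midrule
0.50&$-0.563$&0.118&0.493&0.48&$-0.62$\\
0.80&$-1.440$&0.588&1.548&0.49&$-0.50$\\
1.25&$-0.996$&0.446&0.750&0.36&$-0.32$\\
1.50&$-0.396$&0.118&0.159&0.25&$-0.21$\\\bottomrule
\end{tabular}
\end{table}

\section{Conclusions and discussions}\label{sec4}

Asymptotic normality of the modified LRT does not require independent
coordinates. Under $\mathrm H_0$, the populations affect the joint limit of $L$
and $T_n$ through eight scalars, all of which can be estimated from the matrix
$H$.

We do not claim that Assumptions A--C are necessary. They exclude scale mixtures
such as the multivariate $t$ law with fixed degrees of freedom, the boundary
$y_t\to1$, and unbounded ratios of covariance matrices. The joint limit is proved
only for $\Sigma_1=\Sigma_2$ and $\Delta\to0$. We have not studied the
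finite-sample accuracy of \eqref{test}.

\appendix
\section{Proofs of the main results}\label{app}

The statistics, parameters and assumptions are invariant under a common affine
map. We therefore take $\Sigma_2=I$ and $\Sigma_1$ diagonal. The letters $c,C$
denote positive constants. We write $\|\cdot\|_*$ for the nuclear norm and
$\|\cdot\|_F$ for the Euclidean norm of a matrix or tensor. For matrices,
$O(\cdot)$ refers to the operator norm. Contractions of a symmetric tensor with
vectors are written $\mathcal S[v_1]$, $\mathcal S[v_1,v_2]$, and so on. The
standard concentration inequalities used below are in \cite{BLM}.

Call a family of random variables \emph{SUI} if their squares are UI.
Equivalently, the family can be approximated in $L^2$, uniformly, by bounded
families. This property is preserved by finite sums, averages, bounded factors,
conditional expectations and uniform $L^2$ limits. Truncation, followed by
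Burkholder's or Doob's inequality, gives two facts about martingale differences
$\eta_i$, $i\le Cn$.
\begin{itemize}
\item[(M1)] If the $\eta_i$ are SUI, so are the sums $n^{-1/2}\sum_{i\le m}\eta_i$.
\item[(M2)] If the $\eta_i$ take values in Hilbert spaces and their norms are UI,
then $\E\max_m\|n^{-1}\sum_{i\le m}\eta_i\|\to0$.
\end{itemize}

To handle the sample means, we adjoin the group indicator:
\[
\xi^{(t)}=\binom{x^{(t)}-\bm\mu_t}{e_t}\in\mathbb R^{p+2},\qquad
\Omega_t=\E\xi^{(t)}\xi^{(t)\prime}=\Sigma_t\oplus e_te_t'.
\]
We also regard $e_t$ as a vector in $\mathbb R^{p+2}$. With $\xi=\xi^{(t)}$ and
$\Omega=\Omega_t$, define
\[
(\cC_t)_{ijkl}=\E\xi_i\xi_j\xi_k\xi_l-\Omega_{ij}\Omega_{kl}
-\Omega_{ik}\Omega_{jl}-\Omega_{il}\Omega_{jk}.
\]
The restriction of $\cC_t$ to the first $p$ coordinates is $\cK_t$. Also
\begin{equation}\label{Ce}
\cC_t[e_t]=\E(x^{(t)}-\bm\mu_t)^{\otimes3}-2e_t^{\otimes3},\qquad
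\cC_t[e_s]=0\quad(s\ne t).
\end{equation}
For symmetric $X$ and $Y$,
\begin{equation}\label{cov}
\Cov(\xi'X\xi,\xi'Y\xi)=2\tr\Omega_tX\Omega_tY+\cC_t(X,Y).
\end{equation}
We use the Hilbert norm
$\tn X^2=n^{-1}[\|X\|_F^2+\sum_t\Var(\xi^{(t)\prime}X\xi^{(t)})]$.

\begin{lem}\label{mom}
There is a sequence $1/n\le\epsilon\to0$ for which the following hold.
\begin{itemize}
\item[(a)] If $X$ is independent of $\xi$ and $\|X\|_*$ is SUI, then $\xi'X\xi$
is SUI. For deterministic $X$,
$\|\xi'X\xi\|_{L^2}\le C\|X\|_*\le C\sqrt n\|X\|_F$.
\item[(b)] $\tn X\le C\min(n^{-1/2}\|X\|_*,\sqrt\epsilon\|X\|_F)$ and
$|\cC_t(X,Y)|\le Cn\tn X\,\tn Y$.
\item[(c)] For unit vectors $v_j$,
\[
\|\cC_t\|_F\le Cn,\quad \|\cC_t[v_1]\|_F\le Cn^{3/4},\quad
\|\cC_t[v_1,v_2]\|_F^2\le C\epsilon n,\quad \|\cC_t[v_1,v_2,v_3]\|\le C.
\]
\item[(d)] Let $X,Y$ be symmetric with bounded norms, and put
$\mathcal X=X\otimes X\otimes Y\otimes Y$. Then
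$\langle\cC_s,\mathcal X\,\E(\xi^{(t)})^{\otimes4}\rangle
=\langle\cC_s,\mathcal X\cC_t\rangle+O(\epsilon n^2)$. With $\tilde\xi^{(t)}$ an
independent copy,
\begin{multline*}
\E(\xi^{(s)\prime}X\tilde\xi^{(t)})^2(\xi^{(s)\prime}Y\tilde\xi^{(t)})^2
=\langle\cC_s,\mathcal X\cC_t\rangle
+\tr(\Omega_sX\Omega_tX)\tr(\Omega_sY\Omega_tY)\\
+2(\tr\Omega_sX\Omega_tY)^2+O(\epsilon n^2).
\end{multline*}
\end{itemize}
\end{lem}

\begin{proof}
(a) For deterministic $X$, diagonalize its symmetric part and use (A1). For
random $X$, truncate $\|X\|_*$ and condition on $X$.

(b) Condition (A2) also holds for $\xi$, because the extra terms are constant or
linear. Let $X$ be symmetric with $\|X\|_F=1$, and split its spectrum at absolute
value $K/\sqrt n$. One part has nuclear norm at most $\sqrt n/K$, and the other
has operator norm at most $K/\sqrt n$. Hence
$n^{-1}\Var(\xi'X\xi)\le C/K^2+K^2o(1)$. Letting $K\to\infty$ slowly defines
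$\epsilon$. The rest follows from (a) and \eqref{cov}.

(c) We have $\|\E\xi^{\otimes4}\|_F^2=\E(\xi'\tilde\xi)^4\le Cn^2$. By H\"older's
inequality,
\[
\|\E(v_1'\xi)\xi^{\otimes3}\|_F^2
=\E(v_1'\xi)(v_1'\tilde\xi)(\xi'\tilde\xi)^3\le Cn^{3/2}.
\]
The three pairing tensors in the definition of $\cC_t$ have norm $O(n)$, and norm
$O(\sqrt n)$ after one contraction. The last two bounds follow from (b) by
duality.

(d) The product of $\cC_s$ with a pairing tensor is a value of $\cC_s$ at two
matrices of bounded operator norm. It is $O(\epsilon n^2)$ by (b). Of the nine
products of two pairing tensors, three give the displayed traces. The other six
are single traces, of size $O(n)$.
\end{proof}

\begin{lem}\label{det}
System \eqref{fp} has a unique solution, and $w_{at}\asymp1$ whenever $d_{at}>0$.
The spectral radius of $W^{ab}R^{ab}$ is at most $1-c$. Also $\mu_n=O(1)$ and
$\nu_n\asymp1$.
\end{lem}

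\begin{proof}
Drop $a$ and put $\theta=c_1w_1/(c_1w_1+c_2w_2)$. Then $w_tg_t=u_t(\theta)$, where
\[
u_1(\theta)=n_1^{-1}\tr\theta\Sigma_1(\theta\Sigma_1+(1-\theta)\Sigma_2)^{-1},
\qquad c_1u_1+c_2u_2=r.
\]
The function $u_1$ increases from $0$ to $y_1$ on $[0,1]$, with derivative
$\asymp1$. System \eqref{fp} says that $w_t=d_t(1-u_t)$ if $d_t<\infty$, and
$u_t=1$ otherwise. Up to symmetry there are three cases.
\begin{itemize}
\item For $d=(1,0)$ we get $\theta=1$ and $w=(1-y_1,0)$.
\item For $d=(\infty,1)$ we get $u_1(\theta)=1$ and $w_2=(1-r)/c_2$.
\item For $d=(1,1)$ we get $c_1w_1+c_2w_2=1-r$ and
$(1-r)\theta+c_1u_1(\theta)=c_1$.
\end{itemize}
In the last two cases the root $\theta$ is unique and bounded away from $0$ and
$1$. This proves the first claim. Write $\theta_a$ for the root belonging to
$d_a$. Either $\theta_1=1$ or $u_1(\theta_1)-u_1(\theta_0)=w_{01}$. Hence
$\theta_1-\theta_0\ge c$, and likewise $\theta_0-\theta_2\ge c$.

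The nonnegative matrix $\Pi=(w_{as}R^{aa}_{st}c_tw_{at})$ has the same eigenvalues
as $W^{aa}R^{aa}$. Its row sums are $w_{as}g_{as}$. These are at most $1-c$, except
that the sum is $1$ when $d_{as}=\infty$. In that case all entries of $\Pi$ are at
least $c$, so the row sums of $\Pi^2$ are at most $1-c$. For $a\ne b$, let
$P^{ab}=(W^{ab})^{1/2}R^{ab}(W^{ab})^{1/2}$. This matrix is symmetric and
nonnegative. By Cauchy--Schwarz it is bounded entrywise by $(P^{aa}+P^{bb})/2$.
This proves the second claim.

By (A3) and Lemma~\ref{mom}(c), $V$ and $Q$ are bounded. It remains to bound
$\nu_n$ from below. Omitting the superscripts $ab$,
\[
2\Lambda_{ab}+\Gamma_{ab}=\sum_tW_t(2R_{tt}+V_t)
+\frac12\sum_{s,t}W_sW_t(2R_{st}^2+Q_{st})+\sum_{k\ge3}\frac2k\tr(WR)^k .
\]
As kernels in $(a,b)$, $W_t$ and $R_{st}$ are positive semidefinite. By
\eqref{cov}, $2R_{tt}+V_t$ is a covariance kernel. By Lemma~\ref{mom}(d), so is
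$2R_{st}^2+Q_{st}$, up to $o(1)$. The Schur product theorem lets us discard all
terms except $k=3$. Since the $\Sigma_t$ and $D_a$ are diagonal,
\[
\nu_n^2\ge c\min_{i,j,l}\Big\|\sum_a\gamma_a(D_a)_{ii}(D_a)_{jj}(D_a)_{ll}\,
w_a^{\otimes3}\Big\|_F^2-o(1).
\]
Pair this tensor with $w_0\otimes w_1^\perp\otimes w_2^\perp$, where $w_a^\perp$ is
a unit vector orthogonal to $w_a$. Only $a=0$ survives. Its contribution is
bounded away from zero because the $\theta_a$ are separated.
\end{proof}

Order the observations as $\xi_1,\dots,\xi_N$ so that sample $t$ occupies
$c_tm+O(1)$ of the first $m$ places. Let $t(m)$ be the sample containing $\xi_m$,
and put $q_m=\xi_m/\sqrt n$. The subscript $m$ on $\E$, $\Var$ or $\Cov$ means
conditioning on $\xi_1,\dots,\xi_m$.

\begin{lem}\label{edge}
Fix $\iota>0$. Let $J$ be a set of at least $p+2\iota n$ indices which contains,
from each sample, either none or at least $\iota n$. Let $E=\sum e_te_t'$, summed
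over the absent samples. Then $E+\sum_{i\in J}q_iq_i'\ge cI$ with probability at
least $1-Ce^{-cn}$.
\end{lem}

\begin{proof}
Delete the indicator coordinate of an absent sample. Let $J_2$ contain
$\lfloor\iota n/2\rfloor$ indices of $J$ from each sample present. Put
$J_1=J\setminus J_2$ and $A=\sum_{J_1}q_iq_i'$. For fixed $\eta>0$ let
\[
\phi=n^{-1}\tr(A+\eta I)^{-1},\qquad \phi_i=q_i'(A-q_iq_i'+\eta I)^{-1}q_i .
\]
By (A2), $\phi_i\ge c\phi-o_{L^1}(1)$ uniformly in $i\in J_1$, with $c$
independent of $\eta$. Moreover
$\sum_{J_1}\phi_i/(1+\phi_i)=\tr A(A+\eta I)^{-1}\le p+2$. Since $J_1$ has at
least $p+\iota n$ elements, $\PP(\phi\le C_0)\to1$ for some $C_0$ independent of
$\eta$. Changing one observation changes $\phi$ by at most $1/(n\eta)$. By
McDiarmid's inequality, $\phi\le C_0+1$ outside an event of exponentially small
probability.

Condition on such an $A$. Let $\mathcal E=\{v:\|v\|=1,\ v'Av\le\eta\}$ and
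$\Phi(v)=n^{-1}\sum_{J_2}\min(|v'\xi_i|,1)$. Every unit vector satisfies
$v'\Omega_tv\ge c$ for some sample present. The Paley--Zygmund inequality gives
$\E\Phi(v)\ge c_0$, with $c_0$ independent of $\eta$. By symmetrization and
contraction, with independent signs $\varepsilon_i$,
\[
\E\sup_{\mathcal E}|\Phi-\E\Phi|\le\frac{4\sqrt{2\eta}}n\,
\E\Big\|(A+\eta I)^{-1/2}\sum_{J_2}\varepsilon_i\xi_i\Big\|\le C\sqrt{\eta\phi}.
\]
Choose $\eta$ so that this is at most $c_0/4$. By McDiarmid's inequality,
$\inf_{\mathcal E}\Phi\ge c_0/2$ outside an event of exponentially small
probability. Then $\sum_{J_2}(v'q_i)^2\ge c$ on $\mathcal E$. All other unit
vectors satisfy $v'Av>\eta$.
\end{proof}

\subsection{An interpolating sequence of inverses}

We suppress $a$ when possible. In a term belonging to step $m$, the symbols
$d,w,g,\Omega$ without a sample index refer to sample $t(m)$. With
$E=\sum_{t:d_t=0}e_te_t'$, define
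\[
G_m=\Big(E+\sum_{i\le m}d\,q_iq_i'+\frac1n\sum_{i>m}w\,\Omega\Big)^{-1}.
\]
Define $F_m$ in the same way, but without the term $d\,q_mq_m'$. An infinite
weight means the monotone limit $d\to\infty$, with $w$ held fixed.

Take $\iota$ small and $m_0=\lfloor(1-\iota)n\rfloor$. For $m\le m_0$, the
deterministic terms alone give $\|F_m\|,\|G_m\|\le C$. Apply Lemma~\ref{edge} to
$J=\{i\le m_0:d_{t(i)}>0\}$. It gives the same bounds for all $m$ and $a$ on an
event $\cA$ determined by $\xi_1,\dots,\xi_{m_0}$, with
$\PP(\cA^c)\le Ce^{-cn}$. On $\cA^c$ we freeze the sequence: for $m>m_0$, set
$F_m=G_m=G_{m_0}$ and $w=0$. The bounds now hold surely, and $F_m$ and $w$ are
predictable. Freezing does not affect limits in probability.

Put $\delta_m=q_m'F_mq_m-g$, $\zeta_m=\sqrt n\,\delta_m$ and $U_m=F_m-G_m$. The
matrix $U_m$ has rank at most one and $0\le U_m\le F_m$, so $\|U_m\|_*\le C$. The
resolvent and Sherman--Morrison identities, with $1/d+g=1/w$, give
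\begin{equation}\label{SM}
F_m-G_{m-1}=\frac wnF_m\Omega G_{m-1},\qquad
(1+w\delta_m)U_m=wF_mq_mq_m'F_m .
\end{equation}
Consequently $\|G_m-G_{m-1}\|_*\le C$, and
\begin{equation}\label{inc}
\begin{gathered}
G_m-G_{m-1}=M_m+Y_m,\\
M_m=-wF_m(q_mq_m'-\Omega/n)F_m,\qquad Y_m=w\delta_mU_m+O(n^{-2}).
\end{gathered}
\end{equation}
The $M_m$ are martingale differences, and $\|M_m\|_*\le C(1+\|q_m\|^2)$ is SUI.

The matrix $G_0$ is diagonal, with upper block $D_a+O(1/n)$. Its entry at $e_t$ is
$n/(N_tw_t)$, or $1$ if $d_t=0$. By (A3), $\tn{G_0}\le C$, and
$\sqrt n(q_m'G_0q_m-g)$ is SUI with mean $O(n^{-1/2})$.

\begin{lem}\label{zeta}
The $\zeta_m$ are SUI, and $\max_m\E(\E_{m-1}\zeta_m)^2\to0$. In particular,
$\max_m|\delta_m|\xrightarrow p0$.
\end{lem}

\begin{proof}
By \eqref{inc}, $\zeta=\zeta^\circ+\mathcal V\zeta$, where
\begin{align*}
\zeta_m^\circ&=\sqrt n(q_m'G_0q_m-g)+n^{-1/2}\sum_{i<m}\xi_m'M_i\xi_m
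+O(n^{-1/2}\|q_m\|^2),\\
(\mathcal V\zeta)_m&=n^{-1}\sum_{i<m}w\zeta_i\,\xi_m'U_i\xi_m .
\end{align*}
For fixed $m$, the variables $\xi_m'M_i\xi_m$, $i<m$, are martingale differences
once $\xi_m$ is added to the filtration. So $\zeta^\circ$ is SUI by
Lemma~\ref{mom}(a) and (M1). By Lemma~\ref{mom}(a), $\mathcal V$ preserves adapted
SUI sequences, and
$\|(\mathcal V\zeta)_m\|_{L^2}\le Cn^{-1}\sum_{i<m}\|\zeta_i\|_{L^2}$. Hence
$\|(\mathcal V^k\zeta^\circ)_m\|_{L^2}\le C^{k+1}/k!$, and
$\zeta=\sum_k\mathcal V^k\zeta^\circ$ is SUI.

With $t=t(m)$, conditioning gives
\[
\E_{m-1}\zeta_m=O(n^{-1/2})+n^{-1/2}\sum_{i<m}\tr\Omega_tM_i
+n^{-1}\sum_{i<m}w\zeta_i\tr\Omega_tU_i .
\]
By Lemma~\ref{mom}(b), the middle term is $O(\sqrt\epsilon)$ in $L^2$. By the same
bound and \eqref{SM}, $\tr\Omega_tU_i$ is within $O(\sqrt\epsilon)$ in $L^2$ of a
bounded predictable variable. After this replacement, we may replace $\zeta_i$ by
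$\E_{i-1}\zeta_i$ at an $L^2$ cost of $O(n^{-1/2})$. Gronwall's inequality gives
$\E|\E_{m-1}\zeta_m|\le C\sqrt\epsilon$. The SUI property upgrades this to
convergence in $L^2$.
\end{proof}

From now on, all $o_p(1)$ terms are uniform in $m$.

\begin{lem}\label{lin}
(a) If $P_i$ is predictable and $\|P_i\|_*\le C$, then
$\sum_{i\le m}\tr P_i(G_i-G_{i-1})=o_p(1)$.

(b) Let $\mathcal S_1,\mathcal S_2$ be deterministic symmetric tensors of order
$k\in\{3,4\}$. Suppose that $\|\mathcal S_j\|_F\le C$ and that
$\|\mathcal S_j[v_1,v_2]\|_F^2=o(1/n)$ uniformly over unit vectors. Then
$\langle\mathcal S_1,(G_m^{a_1}\otimes\dots\otimes G_m^{a_k})\mathcal S_2\rangle$
equals its value at $m=0$ up to $o_p(1)$.
\end{lem}

\begin{proof}
(a) Lemma~\ref{mom}(a) gives $\|\tr P_iM_i\|_{L^2}\le C/n$, so Doob's inequality
handles the martingale part. By \eqref{SM},
\[
|\delta_i\tr P_iU_i|\le C|\delta_i|\,|q_i'F_iP_iF_iq_i|
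+C\delta_i^21_{\{|w\delta_i|>1/2\}} .
\]
By Lemma~\ref{zeta}, the right side has expectation $o(1/n)$, uniformly in $i$.

(b) Expand the change at step $i$ in the increments $G_i^a-G_{i-1}^a$. By duality
of the operator and nuclear norms, the linear terms have the form in (a). Every
other term contains two increments of bounded nuclear norm, and its remaining
factors have bounded operator norm. Decompose those two increments into rank-one
matrices. The hypothesis then bounds the term by $o(1/n)$.
\end{proof}

By Lemma~\ref{mom}(c), part (b) applies to the tensors $\cC_t/n$ and
$n^{-3/4}\cC_t[e_t]$.

Call an adapted sequence of symmetric matrices $X_m$ \emph{regular} if $X_0$ is
deterministic, $\tn{X_0}\le C$, and $X_m-X_{m-1}=M_m^X+Y_m^X$, where:
\begin{itemize}
\item[(R1)] the $M_m^X$ are martingale differences, $\|M_m^X\|_*$ is SUI, and
$\E_{m-1}(\tr PM_m^X)^2\le C\|P\|_F^2/n$ for all $P$;
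\item[(R2)] $\sqrt n\|Y_m^X\|_*$ is UI, and $\E\|\E_{m-1}Y_m^X\|_F\le C/n$.
\end{itemize}
Each $G^a$ is regular. Indeed, (R1) follows from Lemma~\ref{mom}(a). For
$\|P\|_F\le1$, \eqref{SM} gives
\[
\E_{m-1}|\delta_m\tr PU_m|\le Cn^{-1/2}(\E_{m-1}\delta_m^2)^{1/2}
+C\E_{m-1}\delta_m^2,
\]
so (R2) follows from Lemma~\ref{zeta}.

\begin{lem}\label{prod}
Let $X,\tilde X$ be regular. Let $\cB$ be a deterministic bilinear form with
$|\cB(P,\tilde P)|\le C\tn P\,\tn{\tilde P}$. Then $\max_m\tn{X_m}=O_p(1)$, and
\[
\cB(X_m,\tilde X_m)=\cB(X_0,\tilde X_0)
+\sum_{i\le m}\E_{i-1}\cB(M_i^X,M_i^{\tilde X})+o_p(1).
\]
\end{lem}

\begin{proof}
By Lemma~\ref{mom}(b) and (R2), $n\tn{Y_i^X}$ is UI and
$\sum_i\E\tn{\E_{i-1}Y_i^X}\le C\sqrt\epsilon$. So (M2) gives
$\tn{\sum_{i\le m}Y_i^X}=o_p(1)$. The martingale $X_0+\sum_{i\le m}M_i^X$ has
maximal norm bounded in $L^2$, because $\E\tn{M_i^X}^2\le C/n$. We may therefore
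assume $Y^X=Y^{\tilde X}=0$.

The change of $\cB$ at step $i$ is then
\[
\cB(M_i^X,M_i^{\tilde X})+\cB(X_{i-1},M_i^{\tilde X})+\cB(M_i^X,\tilde X_{i-1}).
\]
The first term times $n$ is UI. By (M2), it can be replaced in the sum by its
conditional mean. By Lemma~\ref{mom}(b), $\cB(X_{i-1},\cdot)=\tr(P\,\cdot)$ with
$\|P\|_F\le C\sqrt\epsilon\,\tn{X_{i-1}}$. By (R1), the second terms sum to a
martingale of variance $O(\epsilon)$. The same holds for the third terms.
\end{proof}

Put $\tau=m/n$ and $\cR_{st}^{ab}(m)=n^{-1}\tr\Omega_sG_m^a\Omega_tG_m^b$.

\begin{lem}\label{lim}
Omitting the superscripts $ab$,
\[
\cR(m)=R(I-\tau WR)^{-1}+o_p(1),\qquad
n^{-1}\cC_t(G_m^a,G_m^b)=V_t+\tau\sum_sW_sQ_{st}+o_p(1).
\]
\end{lem}

\begin{proof}
Both bilinear forms satisfy the hypothesis of Lemma~\ref{prod}. By \eqref{Ce} and
the form of $G_0$, their initial values are $R_{st}+o(1)$ and $V_t+o(1)$. By
Lemma~\ref{mom}(b), dropping the centering $\Omega/n$ from $M_i^a$ and $M_i^b$
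changes $\E_{i-1}\cB(M_i^a,M_i^b)$ by $O(\epsilon/n)$.

Let $k=t(i)$. For the first form, this conditional mean is thus, up to
$O(\epsilon/n)$,
\[
\frac{w_{ak}w_{bk}}n\E_{i-1}(q_i'F_i^b\Omega_sF_i^aq_i)(q_i'F_i^a\Omega_tF_i^bq_i)
=\frac{w_{ak}w_{bk}}n[\cR_{sk}(i-1)\cR_{kt}(i-1)+O(\epsilon)].
\]
By Lemma~\ref{det}, $R(\tau)=R(I-\tau WR)^{-1}$ is a bounded solution of
$dR(\tau)/d\tau=R(\tau)WR(\tau)$. Because the samples are interlaced, it
satisfies the same summed recursion as $\cR$, up to $o(1)$. Since $\cR$ is
bounded, Gronwall's inequality proves the first claim.

For the second form, the conditional mean is, up to $O(\epsilon/n)$,
\[
w_{ak}w_{bk}\,n^{-3}\langle\cC_t,(F_i^a\otimes F_i^a\otimes F_i^b\otimes F_i^b)
\E(\xi^{(k)})^{\otimes4}\rangle
=\frac{w_{ak}w_{bk}}n[Q_{kt}+o_p(1)].
\]
Here we used Lemma~\ref{mom}(d), Lemma~\ref{lin}(b), and the bound
$\|\cC_t-\cK_t\|_F=O(n^{3/4})$ from \eqref{Ce}. Summation proves the second claim.
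\end{proof}

\subsection{The limit of $L$}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $\Xi_a=\sum_mw_{a,t(m)}(\delta_m^a-\E_{m-1}\delta_m^a)$. By \eqref{cov} and
Lemma~\ref{lim}, the predictable covariation of $\Xi_a$ and $\Xi_b$ is
\[
\int_0^1\Big[2\tr WR(I-\tau WR)^{-1}+\sum_tW_tV_t
+\tau\sum_{s,t}W_sW_tQ_{st}\Big]d\tau+o_p(1)
=2\Lambda_{ab}+\Gamma_{ab}+o_p(1).
\]
Lemma~\ref{zeta} gives the Lindeberg condition. The martingale CLT and
Lemma~\ref{det} show that $\sum_a\gamma_a\Xi_a/\nu_n\xrightarrow DN(0,1)$.
Lemma~\ref{zeta} and (M2) also give
$\sum_mw^2\delta_m^2=2\Lambda_{aa}+\Gamma_{aa}+o_p(1)$.

Work on the part of $\cA$ where $\max_m|w\delta_m|\le1/2$. Its probability tends
to one. For finite weights,
\begin{align*}
\log|G_m^{-1}|-\log|F_m^{-1}|&=\log(1+dg)+\log(1+w\delta_m),\\
\log|F_m^{-1}|-\log|G_{m-1}^{-1}|&=-\log|I+wF_m\Omega/n|\\
&=-wg-w\E_{m-1}\delta_m+\frac{w^2}{2n}\cR^{aa}_{t(m)t(m)}(m)+O(n^{-2}).
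\end{align*}
Summing over $m$ and expanding $\log(1+w\delta_m)$ gives
\[
\log|G_N^{-1}|=\log|G_0^{-1}|+\sum_tN_t[\log(1+d_tg_t)-w_tg_t]
+\Xi_a-\tfrac12(\Lambda_{aa}+\Gamma_{aa})+o_p(1).
\]
Put $\cD_a=|d_{a1}c_1S_1+d_{a2}c_2S_2|$. A Schur complement shows that
$|G_N^{-1}|=\cD_a\prod_{t:d_t>0}(d_tN_t/n)$. Also
\[
\log|G_0^{-1}|=-\log|D_a|+\sum_tw_tg_t+\sum_{t:d_t>0}\log(w_tN_t/n)+O(1/n).
\]
Since $w_t=d_t/(1+d_tg_t)$ and $\sum_tn_tw_tg_t=p$, we obtain
\begin{equation}\label{logD}
\log\cD_a=\ell_a-p+\Xi_a-\tfrac12(\Lambda_{aa}+\Gamma_{aa})+o_p(1).
\end{equation}
If $d_{at}=\infty$, start with a finite value $d$ in the exact identity
$|G_m^{-1}|/|F_m^{-1}|=1+d\,q_m'F_mq_m$. Divide each of the $N_t$ such factors by
$d$ and let $d\to\infty$. The limit of each factor is $g(1+w\delta_m)$. This gives
\eqref{logD} with $\cD_a$ redefined as $\lim d^{-n_t}\cD_a$, and shows that this
limit is positive.

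For scalars $s_1,s_2$ we have
$|s_1c_1S_1+s_2c_2S_2|=\cD_0\prod_i[s_1\lambda_i+s_2(1-\lambda_i)]$. As
$\cD_1,\cD_2>0$, it follows that $\cD_1/\cD_0=\prod_{\lambda_i>0}\lambda_i$ and
$\cD_2/\cD_0=\prod_{\lambda_i<1}(1-\lambda_i)$. Therefore
\[
L=\sum_a\gamma_a\log\cD_a-\log(1+T_n).
\]

Finally, let $v=((\bm\mu_1-\bm\mu_2)',-1,1)'$. Block inversion gives
\begin{equation}\label{T}
c_1c_2\,v'G_N^0v=1+T_n+O(1/n),\qquad c_1c_2\,v'G_0^0v=\chi_n(1+O(1/n)),
\end{equation}
and $\chi_n\asymp\|v\|^2$. Lemma~\ref{lin}(a) with $P_i=vv'/\|v\|^2$ yields
$(1+T_n)/\chi_n\xrightarrow p1$. Since $\sum_a\gamma_a=0$, we conclude that
$Z_1=\sum_a\gamma_a\Xi_a/\nu_n+o_p(1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{null}]
Now $\Sigma_1=\Sigma_2=I$, so $g_{a1}=g_{a2}=:g_a$ and $D_a=(g_a/r)I$. Solving
\eqref{fp} gives $w_{at}g_a=u_{at}$ and $g_0=r/(1-r)$. For $a=1,2$, it gives
$g_a=y_a/(1-y_a)$ if $y_a<1$, and $g_a=(r-c_a)/(1-r)$ if $y_a>1$. Hence
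$\ell_0=-nf(1-r)$, $\ell_a=nf_a$ for $a=1,2$, and
$\chi_n=(1+c_1c_2\Delta^2)/(1-r)$.

With $x=g_ag_b/r$, we have $R_{st}=x$, $V_t=\beta_tx$ and $W_tx=\omega_t^{ab}$.
Lemma~\ref{mom}(d) gives $Q_{st}=\kappa_{st}x^2+o(1)$. So \eqref{expl} holds up to
$o(1)$, which suffices because $\nu_n\asymp1$.
\end{proof}

\subsection{The joint limit of $L$ and $\widetilde T_n$}

\begin{proof}[Proof of Theorem~\ref{joint}]
Objects without an index $a$ now belong to $a=0$, so $d=1$ and $w=1-r$. With $v$
as in \eqref{T}, put
\[
h_m=G_mv,\quad X_m=\sqrt n\,h_mh_m',\quad \pi_m=(v'F_m\xi_m)^2,\quad
\rho_t(m)=h_m'\Omega_th_m,\quad b_t=\frac{(-1)^t}{c_tw}.
\]
Then $h_0=b_1e_1+b_2e_2+o(1)$, and the $\pi_m$ are SUI. By \eqref{SM}, \eqref{inc},
Lemma~\ref{zeta} and (M2),
\begin{equation}\label{Texp}
\sqrt n\,v'(G_N-G_0)v=-\frac w{\sqrt n}\sum_m(\pi_m-\E_{m-1}\pi_m)
+\frac{w^2}n\sum_m\Cov_{m-1}(\pi_m,\zeta_m)+o_p(1).
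\end{equation}
With $t=t(m)$, \eqref{cov} gives
\begin{equation}\label{Tcov}
\begin{aligned}
\Var_{m-1}\pi_m&=2\rho_t(m-1)^2+n^{-1}\cC_t(X_{m-1},X_{m-1})+o_p(1),\\
\Cov_{m-1}(\pi_m,\zeta_m^a)&=n^{-1}\cC_t(X_{m-1},G_{m-1}^a)+o_p(1).
\end{aligned}
\end{equation}
We evaluate these quantities in three steps. At step $m$ we omit the index $m$
and write $h=h_{m-1}$ and $\dot h=h_m-h_{m-1}=-Uv+O(1/n)$. Since $d=1$, the matrix
$U$ is $Fqq'F$ times a number in $[0,1]$. Also $\|Uv\|^2\le Cv'Uv\le C\pi/n$.

\emph{Step 1: the limit of $\rho_t$.} The change of $\rho_t$ at step $m$ is
$2h'\Omega_t\dot h+\dot h'\Omega_t\dot h$. The first terms sum to $o_p(1)$ by
Lemma~\ref{lin}(a). The variables $n\dot h'\Omega_t\dot h$ are UI. By \eqref{SM},
(A2) and Lemma~\ref{lim}, they differ from $\pi r/(1-r\tau)$ by $o(1)$ in $L^1$.
So (M2) gives
\[
\rho_t(m)=b_t^2+\frac1n\sum_{i\le m}\frac{r\,\rho_{t(i)}(i-1)}{1-ri/n}+o_p(1).
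\]
Put $\bar\rho=\sum_tc_tb_t^2=1/(c_1c_2w^2)$. By Gronwall's inequality,
\begin{equation}\label{rho}
\rho_t(m)=b_t^2+\bar\rho\,\frac{r\tau}{1-r\tau}+o_p(1).
\end{equation}

\emph{Step 2: $X$ is regular.} Take
\[
M^X=\sqrt n(Mvh'+hv'M),\qquad Y^X=\sqrt n(Yvh'+hv'Y+\dot h\dot h').
\]
We have $\|M^X\|_*\le C(1+\sqrt\pi\|q\|)$, and Lemma~\ref{mom}(a) gives (R1). Next,
$\sqrt n\|Y^X\|_*\le C(1+|\zeta|\sqrt\pi+\pi)$ is bounded in $L^{4/3}$. For
symmetric $P$ with $\|P\|_F\le1$,
\[
|\tr PY^X|\le C\big[\,|\delta|\sqrt\pi\,|h'PFq|+n^{-1/2}\pi|q'FPFq|
+(1+\sqrt\pi)/n\,\big].
\]
By H\"older's inequality, the conditional mean of the right side is at most
$Cn^{-1/2}(\E_{m-1}\delta^2)^{1/2}+C/n$. This proves (R2).

\emph{Step 3: the cumulant terms.} The matrix $M^X$ is the conditionally centered
version of $-w(v'F\xi)(Fqh'+hq'F)$. The centering has nuclear norm $O(n^{-1/2})$.
By Lemma~\ref{mom}(a) and (c),
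\[
\E_{m-1}\cC_t(M^X,M^X)=4w^2\E_{m-1}[\pi\,q'F\,\cC_t[h,h]\,Fq]+o(1)=o(1).
\]
Lemma~\ref{prod} and \eqref{Ce} therefore give
\begin{equation}\label{XX}
n^{-1}\cC_t(X_m,X_m)=-2b_t^4+o_p(1).
\end{equation}
The once-contracted pairing tensors have norm $O(\sqrt n)$. So, with $s=t(m)$,
\begin{equation}\label{XG}
\E_{m-1}\cC_t(M^X,M^a)=2ww_{as}\,n^{-3/2}
\langle\cC_t[h],(F\otimes F^a\otimes F^a)\cC_s[h]\rangle+o(1).
\end{equation}
Lemma~\ref{mom}(a) and (c) bound the conditional $L^4$ norm of
$\|\cC_t[Fq]\|_F$ by $C\sqrt n$. It follows that $\E\|\cC_t[Mv]\|_F^2\le C$ and
$\E\|\cC_t[Yv]\|_F\le Cn^{-1/2}$. Hence
$\max_m\|\cC_t[h_m-h_0]\|_F=O_p(\sqrt n)$, and
\[
\|\cC_t[h_m]-b_t\cC_t[e_t]\|_F=o_p(n^{3/4}).
\]
By Lemma~\ref{lin}(b) and \eqref{Ce}, the right side of \eqref{XG} is then
$2w_{as}b_sb_tg_a^2r^{-1/2}\varsigma_{st}+o_p(1)$. Also
$n^{-1}\cC_t(X_0,G_0^a)=o(1)$. Lemma~\ref{prod} gives
\[
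n^{-1}\cC_t(X_m,G_m^a)=2\tau g_a^2r^{-1/2}b_t\sum_sc_sw_{as}b_s\varsigma_{st}+o_p(1).
\]

Insert this, \eqref{rho} and \eqref{XX} into \eqref{Tcov}. We obtain
\begin{align*}
\frac{c_1c_2w^2}n\sum_mw_{a,t(m)}\Cov_{m-1}(\pi_m,\zeta_m^a)&=\psi_a+o_p(1),\\
\frac{(c_1c_2w^2)^2}n\sum_m\Var_{m-1}\pi_m
&=2\int_0^1[(1-r\tau)^{-2}-1]\,d\tau+o_p(1)=\sigma_n^2+o_p(1).
\end{align*}
By \eqref{T}, the variable $\widetilde T_n-\sqrt n\log(1+c_1c_2\Delta^2)$ equals
$c_1c_2w$ times \eqref{Texp}, up to $o_p(1)$. It is therefore $\psi_0+o_p(1)$ plus
a martingale. This martingale has predictable variation $\sigma_n^2+o_p(1)$, and
predictable covariation $-\psi_a+o_p(1)$ with $\Xi_a$. Since $\pi_m$ and
$\zeta_m^a$ are SUI, the multivariate martingale CLT completes the proof.
\end{proof}

\subsection{The limits of the estimators}

\begin{proof}[Proof of Theorem~\ref{est}]
Take $a=0$. The matrix $H$ does not depend on the means, and on $\cA$ we have
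$H_{ij}=q_i'G_Nq_j$. The Sherman--Morrison identity gives
\[
|H_{NN}-wg|\le|\delta_N|,\qquad nH_{Nj}^2\le(\xi_N'F_Nq_j)^2\quad(j<N).
\]
Any observation can be placed last. Moreover $|H_{ij}|\le1$, and $\PP(\cA^c)$ is
exponentially small. By Lemmas~\ref{mom}(a) and \ref{zeta}, the variables
$\sqrt n(H_{ii}-w_{t(i)}g_{t(i)})$ and $nH_{ij}^2$, $i\neq j$, are SUI. This proves
the first claim.

Now let $\Sigma_1=\Sigma_2$, so $w=1-r$ and $g=r/w$. Fix an integer $l\ge2$. Place
$l$ observations from each sample last, and let $J$ be their index set. For
$i,j\in J$ put $K_{ij}=\sqrt n(q_i'G_{N-2l}q_j-g1_{\{i=j\}})$. Any member of $J$
can be placed at position $N-2l+1$. Hence Lemmas~\ref{zeta} and \ref{mom}(a) show
that $K_{ii}$ and $K_{ij}^2$, $i\ne j$, are SUI. For large $n$ the bounds do not
depend on $l$.

On $\cA$ we have $(\sum_{i\notin J}q_iq_i')^{-1}=G_{N-2l}+O(1/n)$. The Woodbury
identity gives
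\[
(H_{ij})_{i,j\in J}=I-\big((1+g)I+n^{-1/2}K+O_p(1/n)\big)^{-1}
=rI+w^2n^{-1/2}K+O_p(1/n).
\]
Thus $k_{ij}=(w^3/r)^{1/2}K_{ij}+o_p(1)$. Write $\E_*=\E_{N-2l}$. Let $i\neq j$
belong to samples $t$ and $s$. Lemmas~\ref{mom}(d), \ref{zeta}, \ref{lin}(b) and
\ref{lim} give, up to $o_p(1)$,
\begin{gather*}
\E_*K_{ii}=0,\qquad
\E_*K_{ii}^2=\frac{2r}{w^3}+\frac r{w^2}\Big(\beta_t+r\sum_{s'}c_{s'}\kappa_{s't}\Big),\\
\E_*K_{ij}^3=\frac{r^{3/2}\varsigma_{st}}{w^3},\qquad
\E_*K_{ij}^4=\frac{3r^2}{w^6}+\frac{r^2\kappa_{st}}{w^4}.
\end{gather*}

Given the first $N-2l$ observations, the averages of these powers over $J$ are
sample means or U-statistics of order two. After truncation, their conditional
variances are $O(1/l)$. By uniform integrability, the averages of $k_{ii}$,
$k_{ii}^2$, $k_{ij}^3$ and $k_{ij}^4$ over the relevant indices in $J$ approach
\[
0,\qquad 2+w\Big(\beta_t+r\sum_sc_s\kappa_{st}\Big),\qquad
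w^{3/2}\varsigma_{st},\qquad 3+w^2\kappa_{st}
\]
in $L^1$, as $n\to\infty$ and then $l\to\infty$. Each full-sample average is the
mean, over all choices of the $2l$ observations, of identically distributed
copies of the corresponding average over $J$. Its $L^1$ error is therefore no
larger. Solving for $\varsigma_{st}$, $\kappa_{st}$ and $\beta_t$ proves
consistency.
\end{proof}

\end{document}
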